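\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RII}{R_{\rm II}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{All-Pay Auctions with Rank-Dependent Forfeits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang and Unwin studied auctions in which every loser forfeits the same fraction of her bid, and found the full forfeit to be best for the seller. We determine how far this conclusion extends when the forfeit depends on the bidder's rank. We consider symmetric risk-neutral bidders with affiliated signals, and strictly increasing equilibria in which every type has a nonnegative payoff. We give a necessary and sufficient condition for one schedule of fractions to raise at least as much as another whenever both have such equilibria. With many bidders, refunding the better half of the losers can extract almost the whole surplus in an environment where the all-pay auction extracts almost none. With $n$ bidders, no forfeit function common to all losers raises more than $O(\sqrt n)$ times the second-price revenue. In contrast, each further rank that the forfeit may distinguish can be worth an unbounded factor, already with three bidders.

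\medskip\noindent
\textit{Keywords:} All-pay Auction, Forfeits, Affiliation, Revenue Ranking
\end{abstract}

\section{Introduction}

Sealed-bid auctions differ in what they ask of the losers. In a first-price or second-price auction the losers pay nothing, while in an all-pay auction they pay their bids. Many competitions treat some losers differently from others. For instance, a procurement agency may repay the design costs of its finalists and of nobody else. If the bidders are symmetric and their signals are independent, such choices do not affect expected revenue \cite{Myerson,RS}. If the signals are correlated, they do.

Milgrom and Weber \cite{MW} ranked the standard auctions for affiliated signals. Krishna and Morgan \cite{KM} gave a condition under which the all-pay auction has an increasing equilibrium, and showed that it then raises at least as much as the first-price auction. Kang and Unwin \cite{KU} let each loser forfeit a fraction $\beta\in[0,1]$ of her bid, and their Theorem~4 states that revenue is largest at $\beta=1$.\footnote{That theorem assumes that the conditional density of the highest rival signal increases with one's own signal. Since densities integrate to one, requiring this everywhere forces the two to be independent. We assume only that increasing equilibria exist.} They also considered exponential forfeits. They left open penalties exceeding the bid, other forfeit functions, and fractions that depend on the rank of the bid.

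Here we show that dependence on rank is much the most powerful of these extensions. All our comparisons concern symmetric, strictly increasing equilibria with nonnegative payoffs, in the model of Section~2. Reserve prices and compulsory entrance fees are therefore excluded.
\begin{itemize}
\item Theorem~\ref{order} characterizes when one schedule of fractions raises at least as much as another in every environment. It identifies exactly the schedules to which the ranking of \cite{KU} extends.
\item Theorem~\ref{refund} shows that, for other schedules, the ranking can fail as badly as possible. With many bidders, refunds alone can raise the seller's share of the surplus from nearly zero to nearly one.
\item Theorem~\ref{ceiling} bounds the revenue of every forfeit function common to all losers, however punitive, by $200\sqrt n$ times the second-price revenue.
\item Theorem~\ref{hierarchy} shows that for $n\geq3$ there is no such bound once the runner-up is treated separately. Each further rank can again be worth an unbounded factor.
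\end{itemize}

The sufficiency part of Theorem~\ref{order} is a linkage argument of the kind used in \cite{MW,KM}. Our examples use the idea of Cr\'emer and McLean \cite{CM} that payments can serve as bets on the rivals' signals; see also \cite{MR}. Their mechanisms may use the whole profile of reports, whereas the payment in our examples is a fixed multiple of one's own bid, determined by one's rank. Punishments for low ranks have been studied for independent types in \cite{MSS}, and Odahara \cite{Od} compares losers' payments across revenue-equivalent formats. Non-monotone equilibria of the all-pay auction, which we do not consider, are analysed for binary signals in \cite{CMV}.

Section~2 sets out the model. Section~3 compares schedules of fractions, Section~4 treats refunds, and Section~5 treats arbitrary forfeit functions. Section~6 concludes. Complete proofs are in the appendices.

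\section{Background: Ranks and Affiliation}

There are $n\geq2$ risk-neutral bidders with signals $X_1,\dots,X_n\in[0,1]$. The joint density $f$ is symmetric and affiliated:
\[
f(x\vee x')f(x\wedge x')\geq f(x)f(x').
\]
Let $Y_k$ be the $k$th highest signal among the rivals of bidder 1, and let $f_k(\cdot|x)$ be its density given $X_1=x$. The values $V_i$ are symmetric across bidders. As in \cite{MW}, the function $v(x,y)=E[V_1|X_1=x,Y_1=y]$ is nondecreasing in both arguments. We take it to be positive, and write $v(x)=v(x,x)$. Values are \emph{private} if $V_i=v(X_i)$.

We assume that finitely many \emph{break points} divide $[0,1]$ into intervals, closed on the left. On each product of these intervals, $f$ extends to a positive $C^1$ function on the closure, and $v$ extends to a continuous one. We call such a pair $(f,v)$ an \emph{environment}.

A \emph{forfeit rule} consists of Borel functions $\ell_0,\dots,\ell_{n-1}:[0,\infty)\to[0,\infty)$. Bids are ranked, with ties broken at random, and the payoff of bidder $i$ is
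\[
W_i=\begin{cases}V_i-\ell_0(b_i)&\text{if $i$ is ranked first},\\
-\ell_k(b_i)&\text{if exactly $k\geq1$ bidders are ranked above $i$.}\end{cases}
\]
The rule has \emph{depth} $d$ if $\ell_k=\ell_d$ for all $k\geq d$. Thus rules of depth one treat all losers alike. They include the first-price and all-pay auctions, and the fractional and exponential forfeits of \cite{KU}.

An \emph{increasing equilibrium} is a common strategy $\alpha$, strictly increasing on $(0,1)$, under which every type in $(0,1)$ best responds and has a nonnegative expected payoff. We write $e(x)$ for the expected payment of type $x$, so that revenue is $R=nE[e(X_1)]$.

The \emph{Krishna--Morgan condition} is that $v(x,y)f_1(y|x)$ is nondecreasing in $x$. Under it, $\alpha(x)=\int_0^xv(y)f_1(y|y)\,dy$ is an increasing equilibrium of the all-pay auction \cite{KM}. Let $X_{(1)}\geq X_{(2)}$ be the two highest signals. The symmetric equilibrium of the second-price auction raises $\RII=E[v(X_{(2)})]$ \cite{MW}.

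Given $X_1=x$, let $P_k(z|x)$ be the probability that exactly $k$ rivals have signals above $z$. Put $Q_k=\sum_{j\geq k}P_j$ and $T(z)=\Pr(X_{(2)}>z)$. A positive sequence $w$ is \emph{log-convex} if $w_k^2\leq w_{k-1}w_{k+1}$ at every interior index. The following two lemmas are proved in Appendix~A.

\begin{lemma}\label{aff}
In every environment the following hold.
\begin{enumerate}
\item[(i)] For $0<z<1$ and $x<x'$, the ratio $P_k(z|x')/P_k(z|x)$ is nondecreasing in $k$.
\item[(ii)] For $0<z<1$, the sequence $P_k(z|x)/\binom{n-1}{k}$ is log-convex.
\item[(iii)] For $0\leq z\leq x$, we have $\Pr(X_{(1)}>x,\ z<X_{(2)}\leq x)\leq2\sqrt{T(z)T(x)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{ic}
In an increasing equilibrium of a rule of depth $d$, we have $e(x)\leq v(x)P_0(x|x)$, and for $0<z<x<1$,
\begin{equation}\label{down}
e(x)\leq v(x)\bigl[P_0(x|x)-P_0(z|x)\bigr]+e(z)\,\frac{Q_d(z|x)}{Q_d(z|z)}.
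\end{equation}
\end{lemma}

\section{Auctions with Fractional Forfeits by Rank}

A \emph{schedule} is a nonnegative vector $\beta=(\beta_0,\dots,\beta_{n-1})$ with $\beta_0=1$. It defines the rule $\ell_k(b)=\beta_kb$. If the rivals follow $\alpha$, then type $x$, by bidding $\alpha(z)$, obtains
\begin{equation}\label{payoff}
\Pi(z,x)=\int_0^zv(x,y)f_1(y|x)\,dy-\alpha(z)m_\beta(z|x),\qquad m_\beta=\sum_k\beta_kP_k.
\end{equation}
We show in Appendix~B that an increasing equilibrium is continuous, and that between break points its expected payment satisfies
\begin{equation}\label{ode}
e_\beta'(x)=v(x)f_1(x|x)+\lambda_\beta(x)e_\beta(x),\qquad
\lambda_\beta(x)=\partial_x\log m_\beta(z|x)\big|_{z=x},
\end{equation}
with $e_\beta(0+)=0$. Hence there is at most one increasing equilibrium. We denote its revenue by $R_\beta$.

\begin{theorem}\label{order}
For schedules $\beta$ and $\gamma$, the following are equivalent.
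\begin{enumerate}
\item[(a)] $R_\beta\leq R_\gamma$ in every environment in which both have increasing equilibria.
\item[(b)] For every positive log-convex sequence $w_0,\dots,w_{n-1}$ and every $c\in\{1,\dots,n-1\}$,
\begin{equation}\label{crit}
\sum_{j<c\leq k}\binom{n-1}{j}\binom{n-1}{k}w_jw_k\,(\beta_j\gamma_k-\beta_k\gamma_j)\geq0.
\end{equation}
\end{enumerate}
If (b) fails, then (a) fails in an environment with private values.
\end{theorem}

\begin{proof}[Proof sketch]
Condition (b) and Lemma~\ref{aff} give $\lambda_\beta\leq\lambda_\gamma$, and we compare the solutions of (\ref{ode}). Conversely, from a violation of (b) we build a density for which $\lambda_\beta>\lambda_\gamma$ on a short interval and both vanish above it. Steeply increasing values make that interval decisive, and also ensure that both equilibria exist. The full proof is in Appendix~B.
\end{proof}

Condition (b) certainly holds if $\beta_j\gamma_k\geq\beta_k\gamma_j$ for all $j<k$, which is the likelihood ratio order. So, whenever the equilibria exist, every schedule raises at least as much as the first-price auction, and every nonincreasing schedule raises at most as much as the all-pay auction. For $n\leq3$ the likelihood ratio order is also necessary. Indeed, each sum in (\ref{crit}) then has at most two terms, and their relative weight is arbitrary.

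With four bidders it is no longer necessary. Let only the winner and the third-ranked bidder pay, so that $\beta=(1,0,q,0)$, and take $\gamma=(1,1,1,1)$. For $q\leq1$ the cases $c=1,3$ of (\ref{crit}) hold term by term. The case $c=2$ reads
\[
3(1-q)w_0w_2+w_0w_3-9q\,w_1w_2\geq0.
\]
Since $w_0w_3\geq w_1w_2$, this holds for $q\leq1/9$. For $q>1/9$ it fails at $w_k=t^k$ with $t$ large. Thus the all-pay auction dominates this schedule in the sense of (a) exactly when $q\leq1/9$.

\section{Auctions with Refunds}

We next ask how much the seller can gain when nobody pays more than her bid. Suppose that she runs an all-pay auction and refunds the better half of the losers:
\begin{equation}\label{half}
\beta_k=\begin{cases}0&1\leq k<n/2,\\1&\text{otherwise.}\end{cases}
\end{equation}
By the \emph{surplus} we mean $E[\max_iV_i]$. No mechanism with voluntary participation raises more.

\begin{theorem}\label{refund}
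For every $\eta>0$ and all sufficiently large $n$, there is a private-value environment satisfying the Krishna--Morgan condition with the following properties.
\begin{enumerate}
\item[(i)] The schedule (\ref{half}) has an increasing equilibrium that raises at least $1-\eta$ times the surplus.
\item[(ii)] The second-price auction, and every increasing equilibrium of every rule of depth one, raise at most $\eta$ times the surplus. In particular, this holds for the all-pay auction.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Besides a normal state there are two rare states with many serious bidders. In the first, a moderate bid loses and is refunded. In the second, it loses and is forfeited. High types consider the second state far more likely than moderate types do, in proportion to their higher value, so the forfeit removes their rent. Both types expect to lose, so a rule of depth one cannot separate them in this way. The full proof is in Appendices~C and~D.
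\end{proof}

The refunds are useful because they remove those payments whose likelihood reveals little about the bidder's value. Bids then rise, and the remaining payments fall mainly on the high types.

\section{Auctions with Arbitrary Forfeits}

We now allow forfeits of any size and shape. For rules that treat all losers alike, the possible gain is bounded in terms of the number of bidders alone.

\begin{theorem}\label{ceiling}
In every environment, every increasing equilibrium of a rule of depth one satisfies $R\leq200\sqrt n\,\RII$.
\end{theorem}

\begin{proof}[Proof sketch]
Divide the types into blocks on which $T$ halves, and let each block imitate a suitable type about $\log_2n$ blocks below it. By Lemma~\ref{aff}(iii), the value given up totals $O(\sqrt n)\RII$, while the payments after these deviations total at most $R/2$. The full proof is in Appendix~E.
\end{proof}

This covers fractions above one, and the exponential, logarithmic and polynomial forfeits mentioned in \cite{KU}. It fails for depth two, and a similar gap appears at every further depth. To see this, consider an all-pay auction with a penalty for finishing outside the top $d$:
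\begin{equation}\label{pen}
\beta_k=\begin{cases}1&k<d,\\ \Gamma&k\geq d.\end{cases}
\end{equation}

\begin{theorem}\label{hierarchy}
Let $2\leq d\leq n-1$ and $M>0$. There are $\Gamma>1$ and a private-value environment in which the schedule (\ref{pen}) has an increasing equilibrium with
\[
R_\beta\geq M\,\RII\qquad\text{and}\qquad R_\beta\geq M\,R,
\]
where $R$ is the revenue of any increasing equilibrium of any rule of depth $d-1$.
\end{theorem}

\begin{proof}[Proof sketch]
We add a rare state to an independent environment. It is likely enough to account for most occasions on which a serious bidder has $d$ serious rivals, but too unlikely to affect her chance of having at least $d-1$. Only a rule of depth at least $d$ can exploit it. The full proof is in Appendices~C and~F.
\end{proof}

In particular, with three bidders a linear penalty on the last of them can outperform every common forfeit function by an arbitrarily large factor.

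\section{Concluding Remarks}

Among increasing equilibria, the superiority of the full forfeit extends exactly to the schedules that satisfy (\ref{crit}) with $\gamma=(1,\dots,1)$. For a fixed number of bidders, changing a common forfeit function gains at most a bounded factor over the second-price auction. With three or more bidders, the gain from using ranks is unbounded.

Our examples are worst cases, built from rare states and widely separated values, and they do not measure the gain in a typical market. We have not optimized the constant in Theorem~\ref{ceiling}, and we do not claim that its dependence on $n$ is best possible. It would also be interesting to know how quickly the gain in Theorem~\ref{hierarchy} can grow with $\Gamma$.

\section*{Appendix A: Proofs of Lemmas 1 and 2}

We use three standard facts from \cite{KR}. The first is the four functions inequality: if nonnegative measurable functions on $\mathbb R^r$ satisfy $g_1(y)g_2(y')\leq g_3(y\vee y')g_4(y\wedge y')$ for all $y,y'$, then $\int g_1\int g_2\leq\int g_3\int g_4$. Second, a positive density is affiliated if it is affiliated in each pair of coordinates. Third, signals are affiliated if they are conditionally i.i.d.\ given an ordered state, with monotone likelihood ratios.

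\begin{proof}[Proof of Lemma \ref{aff}]
For a set $I$ of rivals, let $A_I$ be the set of rival profiles in which exactly the signals in $I$ exceed $z$. Put $p_I(x)=\int_{A_I}f(x,y)\,dy$. If $y\in A_I$ and $y'\in A_J$, then $y\vee y'\in A_{I\cup J}$ and $y\wedge y'\in A_{I\cap J}$. So for $x\leq x'$ the four functions inequality gives
\[
p_I(x)p_J(x')\leq p_{I\cup J}(x')p_{I\cap J}(x).
\]
Up to a factor depending only on $x$, the number $p_I(x)$ equals $P_k(z|x)/\binom{n-1}{k}$, where $k=|I|$. Taking $J\subset I$ proves (i). Taking $x=x'$, $|I|=|J|=k$ and $|I\cap J|=k-1$ proves (ii).

For (iii), call the probability on the left $p$. Let
\[
A=\{X_1>x,\ z<X_2\leq x,\ X_i<X_2\text{ for }i\geq3\},
\]
and let $B$ be the same event with bidders 1 and 2 exchanged. Each has probability $p/(n(n-1))$. In the join of a point of $A$ and a point of $B$, the first two coordinates are the two highest and exceed $x$. In their meet, the first two coordinates are the two highest and exceed $z$. Therefore
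\[
\Bigl(\frac{p}{n(n-1)}\Bigr)^2\leq\frac{T(x)}{\binom n2}\cdot\frac{T(z)}{\binom n2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{ic}]
The first claim follows because payoffs are nonnegative and $v(x,y)\leq v(x)$ for $y\leq x$. If type $x$ bids $\alpha(z)$, she gives up expected value at most $v(x)[P_0(x|x)-P_0(z|x)]$. Her expected payment becomes
\[
\sum_{k<d}\ell_k(\alpha(z))P_k(z|x)+\ell_d(\alpha(z))Q_d(z|x).
\]
By Lemma~\ref{aff}(i), $P_k(z|x)/P_k(z|z)\leq Q_d(z|x)/Q_d(z|z)$ for $k<d$. So this payment is at most $e(z)Q_d(z|x)/Q_d(z|z)$. The deviation is unprofitable, which gives (\ref{down}).
\end{proof}

\section*{Appendix B: Proof of Theorem 1}

\paragraph{The payment equation.}
Let $\alpha$ be an increasing equilibrium of $\beta$, and write $m=m_\beta$. For $z<x$ in a compact subinterval of $(0,1)$, the inequality $\Pi(x,x)\geq\Pi(z,x)$ gives
\[
0\leq(\alpha(x)-\alpha(z))\,m(x|x)\leq C(x-z)+\alpha(z)\,|m(z|x)-m(x|x)|\leq C'(x-z).
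\]
As $m\geq P_0$, the strategy $\alpha$ is locally Lipschitz. The first-order condition in (\ref{payoff}) therefore holds almost everywhere, and substituting $e_\beta(x)=\alpha(x)m(x|x)$ gives (\ref{ode}). At a break point $y$, continuity of $\alpha$ gives
\begin{equation}\label{jump}
e_\beta(y+)=e_\beta(y-)\,\frac{m(y|y+)}{m(y|y-)}.
\end{equation}
Lemma~\ref{ic} gives $e_\beta(0+)=0$. Also $\lambda_\beta$ is bounded, because $\partial_{x_1}\log f$ is bounded between break points.

\paragraph{(b) implies (a).}
Define a distribution on ranks by $\pi^w_\beta(k)\propto\beta_k\binom{n-1}{k}w_k$. After clearing denominators, (\ref{crit}) says that
\[
\pi^w_\beta(k\geq c)\leq\pi^w_\gamma(k\geq c).
\]
Fix $z$ and $x<x'$, and take $w_k=P_k(z|x)/\binom{n-1}{k}$, which is log-convex by Lemma~\ref{aff}(ii). The ratio $m_\beta(z|x')/m_\beta(z|x)$ is the mean under $\pi^w_\beta$ of the nondecreasing sequence in Lemma~\ref{aff}(i). By stochastic dominance it is at most $m_\gamma(z|x')/m_\gamma(z|x)$.

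Thus $\lambda_\beta\leq\lambda_\gamma$, and the factors in (\ref{jump}) are ordered in the same way. It follows that $(e_\gamma-e_\beta)'\geq\lambda_\gamma(e_\gamma-e_\beta)$ between break points. Gronwall's inequality on successive intervals gives $e_\gamma\geq e_\beta$, and hence (a).

\medskip
For the converse we need an existence result. Let $D(x)$ be $x$ plus the number of break points in $(0,x]$.

\begin{lemma}\label{steep}
Fix a density as in Section~2 and a schedule. For all sufficiently large $\Lambda$, the schedule has an increasing equilibrium when values are private and $v(x)$ is a positive multiple of $\exp(\Lambda D(x))$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $\Lambda$, and $\asymp$ denotes equality up to such constants. Since $f$ is bounded above and away from zero,
\[
P_k(z|x)\asymp(1-z)^kz^{n-1-k},\qquad f_k(z|x)\asymp(1-z)^{k-1}z^{n-1-k}.
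\]
Moreover $\partial_zP_k=f_{k+1}-f_k$, where $f_0=f_n=0$. These estimates give $\sum_k\beta_k(f_{k+1}+f_k)\leq Cm/z$; for $z\geq1/2$, use $m\geq P_0$.

Put $\Delta=D(x)-D(z)$ and $\mu(z|x)=\partial_z\log m(z|x)$. Changing one's own signal from $z$ to $x$ multiplies the conditional density of the rivals' signals by $\exp(O(|\Delta|))$. The same is then true of $P_k$, $f_k$ and $m$. Hence
\begin{equation}\label{mu}
|\mu(z|x)|\leq C/z,\qquad|\mu(z|x)-\mu(z|z)|\leq C|\Delta|/z.
\end{equation}
Define $e$ by (\ref{ode}), (\ref{jump}) and $e(0)=0$. Then $\alpha(z)=e(z)/m(z|z)$ is continuous, and
\begin{equation}\label{esize}
e(z)\asymp\int_0^zv(y)y^{n-2}dy\leq Cv(z)f_1(z|z)\min\{z,1/\Lambda\}.
\end{equation}
Away from break points,
\begin{equation}\label{slope}
\frac{\alpha'(z)}{\alpha(z)}=\frac{v(z)f_1(z|z)}{e(z)}-\mu(z|z).
\end{equation}
Substituting this in (\ref{payoff}) gives
\[
\partial_z\Pi(z,x)=v(z)f_1(z|x)\bigl[\exp(\Lambda\Delta)-(1+r)\exp(O(|\Delta|))\bigr],
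\qquad r=\frac{e(z)\,[\mu(z|x)-\mu(z|z)]}{v(z)f_1(z|z)}.
\]
By (\ref{mu}) and (\ref{esize}), $|r|\leq C|\Delta|$. If $x<z$, then $|\Delta|\leq Cz$, so also $|r|\leq C/\Lambda\leq1/2$, and therefore $1+r\geq\exp(-2C|\Delta|)$. For large $\Lambda$, the bracket thus has the strict sign of $x-z$. So $z=x$ is optimal, and $\Pi(x,x)>\Pi(0+,x)=0$.

It remains to show that $\alpha$ is strictly increasing. As $z\to0$, we have $f_{k+1}/P_k=(n-1-k+O(z))/z$. So there is $z_0>0$, independent of $\Lambda$, below which $\partial_zP_k/P_k\leq f_1/P_0$ for every $k$. There $\mu\leq f_1/P_0<vf_1/e$, the last inequality holding because payoffs are positive. For $z\geq z_0$ and large $\Lambda$, we have $vf_1/e\geq\Lambda/C>\mu$. Thus (\ref{slope}) is positive throughout.

Finally, a bid of at most $\alpha(0+)$ yields at most zero, and a bid of at least $\alpha(1-)$ yields at most $\Pi(1-,x)$.
\end{proof}

\paragraph{(a) implies (b).}
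Suppose that $\pi^w_\beta(k\geq c)>\pi^w_\gamma(k\geq c)$ for some $w$ and $c$. Multiplying $w_k$ by $\exp(\eps k^2)$ for a small $\eps>0$, we may assume that $w$ is strictly log-convex. Put $\phi_{k+1}=w_k$, and choose $\phi_0$ so large that $\phi_0,\dots,\phi_n$ is strictly log-convex.

Let $N$ be the number of signals in $[1/2,1]$, and let $N_i$ be the same count omitting bidder $i$. For small $\delta>0$, define
\[
f(x_1,\dots,x_n)\propto\phi_N\exp\Bigl(\sum_ih(x_i)\mathbf 1\{N_i\geq c\}\Bigr),\qquad h(x)=\min\{(x-\tfrac12)^+,\delta\}.
\]
We check affiliation by increasing two coordinates $x_i$ and $x_j$. If $x_i$ does not cross $1/2$, its effect on $\log f$ is the increase in $h(x_i)$ times $\mathbf 1\{N_i\geq c\}$, which is nondecreasing in $x_j$. The same applies with $i$ and $j$ exchanged. If both cross $1/2$, the mixed difference of $\log f$ is at least a second difference of $\log\phi$ minus $2n\delta$. This is positive for small $\delta$.

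For $x\in(1/2,1/2+\delta)$, let $K$ be the number of rivals above $x$. Since $\partial_{x_1}\log f=\mathbf 1\{N_1\geq c\}$ there,
\[
\lambda_\beta(x)-\lambda_\gamma(x)=\frac{E[\beta_K\mathbf 1\{N_1\geq c\}|x]}{E[\beta_K|x]}-\frac{E[\gamma_K\mathbf 1\{N_1\geq c\}|x]}{E[\gamma_K|x]}.
\]
As $\delta\to0$, uniformly in such $x$, we have $\Pr(K\neq N_1|x)\to0$, and the law of $N_1$ becomes proportional to $\binom{n-1}{k}w_k$. We can therefore fix $\delta$ so that $\lambda_\beta-\lambda_\gamma\geq\kappa>0$ on this interval.

Take the values of Lemma~\ref{steep}, normalized by $v(1/2)=1$. For large $\Lambda$ both schedules have increasing equilibria. Let $U=e_\beta-e_\gamma$. By (\ref{esize}), $U$ is bounded on $(0,1/2]$, uniformly in $\Lambda$. On $(1/2,1/2+\delta)$ we have $U'\geq\lambda_\beta U+\kappa e_\gamma$, and (\ref{esize}) shows that the integral of $e_\gamma$ over this interval tends to infinity with $\Lambda$. Hence $U\geq-C$ on this interval, and $U(1/2+\delta)\to\infty$. From $1/2+\delta$ onwards, beliefs do not depend on one's own signal, so $U$ is constant. Thus $R_\beta-R_\gamma=nE[U(X_1)]>0$ for large $\Lambda$. \qed

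\section*{Appendix C: Environments with Three Levels}

Both examples use the levels $Z=[0,\frac13)$, $L=[\frac13,\frac23)$ and $H=[\frac23,1]$. The density depends only on the levels of the signals. Values are private, and equal $\zeta$, $v_L$ and $1$ on the three levels, where $0<\zeta<v_L<1$. The parameter $\zeta$ is always chosen last. Types in the same level have the same beliefs, so we write $P_k(z|L)$, $\Pi_L(z)$ and so on.

Given a schedule, let $\alpha$ be the unique continuous function for which $\Pi_Z=0$ on $Z$, $\Pi_L$ is constant on $L$, and $\Pi_H$ is constant on $H$. This definition also makes sense for $\zeta=0$.

\begin{lemma}\label{three}
(i) Suppose that $\beta_{n-1}>0$ and that $P_0(z|Z)/m_\beta(z|Z)$ is strictly increasing on $Z$. Suppose also that, for $\zeta=0$ and some $c>0$, both $\alpha$ and $\Pi_H-c\,\Pi_L$ have strictly positive derivatives on each of the closed intervals $\bar L$ and $H$. Then $\alpha$ is an increasing equilibrium for all small $\zeta>0$.

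(ii) Every increasing equilibrium of a rule of depth $d$ satisfies
\begin{equation}\label{upper}
R\leq\RII+n\Pr(X_1\in H)\,\frac{Q_d(\frac23|H)}{Q_d(\frac23|L)}\,v_L\Pr(Y_1\in L|X_1\in L)+C\zeta,
\end{equation}
where $C$ depends only on the density.
\end{lemma}

\begin{proof}
(i) On $\bar L$ and on $H$, the function $\alpha$ is smooth in $z$ and affine in $\zeta$. So both derivatives stay bounded away from zero for small $\zeta$. It follows that $\Pi_H$ increases on $L$ and that $\Pi_L$ decreases on $H$.

On $Z$ we have $\alpha=\zeta P_0(z|Z)/m_\beta(z|Z)$, which is strictly increasing. The denominator is bounded away from zero, as $\beta_0,\beta_{n-1}>0$. Hence $\alpha(z)m_\beta(z|x)$ has derivative $O(\zeta z^{n-2})$ on $Z$, whereas $f_1(z|x)\asymp z^{n-2}$. For small $\zeta$, therefore, $\Pi_L$ and $\Pi_H$ increase on $Z$, starting from zero.

The function $\zeta P_0(z|Z)/m_\beta(z|Z)$ agrees with $\alpha$ at $1/3$ and has slope $O(\zeta)$ on $L\cup H$. So it stays below $\alpha$ there, which means that $\Pi_Z\leq0$. Every type's payoff is thus maximized on her own level. Bids outside the range of $\alpha$ are unprofitable as in Lemma~\ref{steep}.

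(ii) We have $e\leq\zeta$ on $Z$. Apply (\ref{down}), first with $z\uparrow1/3$ and then with $z\uparrow2/3$. This gives
\begin{align*}
e(x)&\leq v_L\bigl[P_0(x|L)-P_0(\tfrac13|L)\bigr]+C\zeta&&(x\in L),\\
e(x)&\leq P_0(x|H)-P_0(\tfrac23|H)+\frac{Q_d(\frac23|H)}{Q_d(\frac23|L)}\,v_L\Pr(Y_1\in L|X_1\in L)+C\zeta&&(x\in H).
\end{align*}
Integrate over $x$ and multiply by $n$. The differences of $P_0$ contribute
\[
v_L\Pr(X_{(1)},X_{(2)}\in L)+\Pr(X_{(2)}\in H)\leq\RII,
\]
and the remaining terms are those in (\ref{upper}).
\end{proof}

In both examples the signals are i.i.d.\ given a hidden state $s$, and uniform within each level. We write $G_s(z)$ and $m_s(z)$ for $P_0$ and $m_\beta$ computed conditionally on $s$. We multiply $\Pi_L$ and $\Pi_H$ by positive constants, so that state $0$ has weight one in each. Since $\Pi_H$ is constant on $H$, every type in $H$ pays at least $e(2/3)$ in expectation.

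\section*{Appendix D: Proof of Theorem 2}

Fix $\eps\in(0,1/3)$. Put $\Lambda=\eps^{-3}$, $\theta=\eps^{-1}$ and $v_L=1/\Lambda$. The probabilities of the levels are as follows.
\[
\begin{array}{c|ccc}
s&Z&L&H\\\hline
0&1-(\eps^{-1}+\eps)/n&\eps^{-1}/n&\eps/n\\
1&3/4&1/(4+4\eps^2)&\eps^2/(4+4\eps^2)\\
2&0&\eps/(1+\eps)&1/(1+\eps)
\end{array}
\]
For large $n$ the likelihood ratios are monotone, so the signals are affiliated. State $0$ makes the density positive. Choose the prior so that a type in $L$ assigns odds $1:\Lambda\theta:\theta$ to the three states. A type in $H$ then assigns odds $1:\Lambda\theta:\Lambda\theta$. States $1$ and $2$ have prior probability $O(1/n)$. Below, $o(1)$ refers to $n\to\infty$ with $\eps$ fixed.

The odds show that $f_1(y|H)\geq f_1(y|L)/2\geq v_Lf_1(y|L)$. The ratio $f_1(y|Z)/f_1(y|L)$ is bounded. So the Krishna--Morgan condition holds for small $\zeta$.

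\paragraph{Equilibrium.}
For the schedule (\ref{half}) we have $m_s=G_s+\tau_s$, where $\tau_s(z)$ is the probability in state $s$ that at least $n/2$ rivals exceed $z$. This is nonincreasing in $z$, so the first hypothesis of Lemma~\ref{three}(i) holds. Set $\zeta=0$, $G=G_0+\Lambda\theta G_1$ and $m=m_0+\Lambda\theta m_1$. Then
\begin{align*}
\Pi_L&=\Lambda^{-1}(G+\theta G_2)-\alpha\,(m+\theta m_2),\\
\Pi_H&=G+\Lambda\theta G_2-\alpha\,(m+\Lambda\theta m_2),
\end{align*}
and so
\begin{equation}\label{diff}
\Pi_H-\Lambda\Pi_L=(\Lambda-1)(\theta G_2+\alpha m).
\end{equation}
On $L$ we have $\Pi_L=G(1/3)/\Lambda>0$, which forces $\alpha<1/\Lambda$. Differentiating gives
\[
\alpha'(m+\theta m_2)\geq(\Lambda^{-1}-\alpha)(G+\theta G_2)'>0.
\]
By (\ref{diff}), the constant value of $\Pi_H$ on $H$ is also positive. The same argument gives $\alpha<1$ and $\alpha'>0$ on $H$.

On $L\cup H$, the derivative $G_0'$ is bounded below by a positive constant independent of $n$. In states $0$ and $1$, a rival exceeds such a $z$ with probability $u\leq1/4$, and $|u'|\leq3$. Thus
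\[
|\tau_s'|\leq3(n-1)\Pr\bigl(\mathrm{Bin}(n-2,u)=\lceil n/2\rceil-1\bigr)\to0\qquad(s=0,1),
\]
uniformly in $z$. Hence $m'>0$ for large $n$, and (\ref{diff}) has a positive derivative. Lemma~\ref{three}(i) now gives the equilibrium.

\paragraph{Revenue.}
As $n\to\infty$, we have $G(1/3)\to\exp(-\eps-1/\eps)$. At $z=2/3$, both $G$ and $m$ tend to $\exp(-\eps)$, while $G_2\to0$ and $m_2\to1$. So for $\zeta=0$,
\[
\Lambda\theta\,\alpha(2/3)\to\frac{\theta\exp(-\eps)\,(1-\exp(-1/\eps))}{\exp(-\eps)+\theta}=1-O(\eps).
\]
The types in $H$ pay at least $\Pr(s=0)\,\eps\,\Lambda\theta\,\alpha(2/3)\,m_2(2/3)$ in total. Therefore $R_\beta\geq\eps-O(\eps^2)-o(1)$. The surplus lies between $1-\exp(-\eps)-o(1)$ and $\eps+\eps^3+o(1)$.

On the other hand,
\[
\RII\leq v_L+\Pr(X_{(2)}\in H)\leq\eps^3+\eps^2/2+o(1).
\]
To apply (\ref{upper}) with $d=1$, note that
\[
n\Pr(X_1\in H)\leq\eps(1+2\Lambda\theta),\qquad
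\Pr(Y_1\in L|X_1\in L)\leq P_0(\tfrac23|L)\leq\frac{1+o(1)}{1+\Lambda\theta}.
\]
The second estimate also gives $Q_1(\frac23|L)\geq1/2$. So the middle term of (\ref{upper}) is at most $4\eps^4+o(1)$. Choosing $\eps$ small, then $n$ large, and then $\zeta$ small proves the theorem. \qed

\section*{Appendix E: Proof of Theorem 3}

Define $0=x_0<x_1<\cdots$ by $T(x_j)=2^{-j}$. Let $I_j=(x_j,x_{j+1})$ and $R_j=nE[e(X_1);X_1\in I_j]$. The sum $R=\sum_jR_j$ is finite by Lemma~\ref{ic}. Since $X_{(2)}$ lies in $I_{j+1}$ with probability $2^{-j-2}$,
\begin{equation}\label{sp}
\sum_{j\geq0}2^{-j}v(x_{j+1})\leq4\RII.
\end{equation}
The expected number of losers with signals in $I_j$ is $nE[Q_1(X_1|X_1);X_1\in I_j]$. It is at least $\Pr(X_{(2)}\in I_j)=2^{-j-1}$. So there is $z_j\in I_j$ with
\[
\frac{e(z_j)}{Q_1(z_j|z_j)}\leq2^{j+1}R_j.
\]
Choose an integer $t$ for which $B=2^{t/2}$ lies in $[8\sqrt n,12\sqrt n]$. Put $z=z_{j-t}$ if $j\geq t$, and $z=0$ otherwise. In both cases $T(z)\leq B^22^{-j}$. By Lemma~\ref{aff}(iii), the event $\{X_{(1)}>x_j,\ z<X_{(2)}\leq x_j\}$ has probability at most $2B\,2^{-j}$. Separating it from the event $\{X_{(2)}>x_j\}$ gives
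\begin{align*}
\Pr(X_{(1)}\in I_j,\ X_{(2)}>z)&\leq(1+2B)2^{-j},\\
E\,\#\{i:X_i\in I_j\text{ and some rival of $i$ exceeds }z\}&\leq(n+2B)2^{-j}.
\end{align*}
For $j\geq t$, integrate (\ref{down}) with $d=1$ over $X_1=x\in I_j$ and multiply by $n$. The two quantities just bounded are exactly those that arise, so
\[
R_j\leq(1+2B)2^{-j}v(x_{j+1})+\frac{2(n+2B)}{B^2}\,R_{j-t}.
\]
For $j<t$, the first claim of Lemma~\ref{ic} gives the same inequality without its last term. The coefficient of $R_{j-t}$ is at most $1/32+1/(2\sqrt2)<1/2$. Summing over $j$ and using (\ref{sp}), we find
\[
R\leq4(1+2B)\RII+R/2.
\]
Hence $R\leq8(1+24\sqrt n)\RII\leq200\sqrt n\,\RII$. \qed

\section*{Appendix F: Proof of Theorem 4}

Fix $\eps\in(0,1)$, and put $\Lambda=\eps^{-2}$ and $v_L=1/(2\Lambda)$. For small $a>0$, take $\Gamma=1+a^{-d}$ and $\theta=a^{d-1/2}$. In this proof limits are taken as $a\to0$, and constants may depend on $n$ and $\eps$. The probabilities of the levels are as follows.
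\[
\begin{array}{c|ccc}
s&Z&L&H\\\hline
0&1-a(1+\eps)&a&a\eps\\
1&0&\eps/(1+\eps)&1/(1+\eps)
\end{array}
\]
The density is positive and affiliated, as before. Choose the prior so that a type in $L$ assigns odds $1:\theta$ to the two states. A type in $H$ then assigns odds $1:\Lambda\theta$. Since $d\geq2$, we have $\theta=o(a)$, and state $1$ has prior probability $O(a\theta)=o(a^2)$.

\paragraph{Equilibrium.}
Here $m_s=1+a^{-d}\tau_s$, where $\tau_s(z)$ is the probability in state $s$ that at least $d$ rivals exceed $z$. As $m_s$ is nonincreasing, the first hypothesis of Lemma~\ref{three}(i) holds. Set $\zeta=0$. The payoffs are
\begin{align*}
\Pi_L&=v_L(G_0+\theta G_1)-\alpha\,(m_0+\theta m_1),\\
\Pi_H&=G_0+\Lambda\theta G_1-\alpha\,(m_0+\Lambda\theta m_1).
\end{align*}
Each is constant on its own level, and differentiating gives $\alpha'>0$ on $\bar L$ and on $H$. Moreover,
\begin{equation}\label{diff2}
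\Pi_H-\Lambda\Pi_L=\tfrac12G_0+(\Lambda-\tfrac12)\theta G_1+(\Lambda-1)\alpha m_0.
\end{equation}
Write $t=1-z$. On $L\cup H$, the binomial formulas give
\[
G_0'\asymp a,\qquad|m_0'|\leq Ct^{d-1},\qquad\theta m_1\geq a^{-1/2}t^d/C.
\]
The payment term in $\Pi_L$ starts at zero and increases by $O(a)$ on $L$. The payment term in $\Pi_H$ is at most $\Lambda$ times as large at $2/3$, and increases by $O(a)$ on $H$. So $\alpha\leq Ca/(1+a^{-1/2}t^d)$ on $L\cup H$. Using $y^{(d-1)/d}\leq1+y$, we obtain
\[
\alpha|m_0'|\leq\frac{Ca\,t^{d-1}}{1+a^{-1/2}t^d}\leq Ca^{1+(d-1)/(2d)}=o(a).
\]
Thus (\ref{diff2}) has a positive derivative for small $a$, and Lemma~\ref{three}(i) gives the equilibrium.

\paragraph{Revenue.}
At $z=2/3$ and $\zeta=0$, constancy of $\Pi_L$ on $L$ gives
\[
\alpha\,(m_0+\theta m_1)=v_L(n-1)a\,(1+o(1)).
\]
At this point $m_0=O(1)$ and $\theta m_1\to\infty$. Hence $\alpha\,(m_0+\Lambda\theta m_1)=\frac12(n-1)a\,(1+o(1))$. Since $n\Pr(X_1\in H)=na\eps(1+o(1))$, we get
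\[
R_\beta\geq\binom n2a^2\,(\eps-o(1)).
\]
Counting pairs of bidders gives
\[
\RII\leq\zeta+\binom n2a^2\bigl(v_L(1+\eps)^2+\eps^2+o(1)\bigr)\leq\zeta+\binom n2a^2\,(3\eps^2+o(1)).
\]
In state $0$, the probability that at least $d-1$ rivals lie in $H$ has order $a^{d-1}$, while $\theta=o(a^{d-1})$. Therefore $Q_{d-1}(\frac23|H)/Q_{d-1}(\frac23|L)\to1$. Also $\Pr(Y_1\in L|X_1\in L)=(n-1)a(1+o(1))$. So for depth $d-1$ the middle term of (\ref{upper}) is $\binom n2a^2(\eps^3+o(1))$.

Choose $a$ small and then $\zeta$ small. Then both $\RII$ and the revenue of every increasing equilibrium of a rule of depth $d-1$ are at most $5\eps R_\beta$. Taking $\eps<1/(5M)$ completes the proof. \qed

\end{document}
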